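# A 5/4 Power Law for Total Variation Recovery of Porous Solid Bodies from Three Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many randomly placed pores a solid body may contain if it is to be recovered from three orthogonal projections by nonnegative total variation minimization. The body is a cube of $d^3$ voxels, and the pores are axis-parallel ellipsoids with independent uniform radii of size at most $L$. For $L$ above an absolute constant and $d/L\to\infty$, the critical number of pores has order $(d/L)^{5/4}$. The critical gradient sparsity therefore has order $d^{5/4}L^{3/4}$ and is not proportional to the number $3d^2$ of measurements. The transition is not sharp, and it occurs while the data still determine the body. Recovery follows from a deterministic condition on sets of at most sixteen pores, and failure is caused by a configuration of four flat pores. For a standard set-up with four diagonal directions, recovery fails as soon as the number of pores tends to infinity. Using all seven directions together leaves the exponent $5/4$ unchanged.

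## 1. Introduction

### 1.1. Overview, Motivation

A workpiece made of few materials has a piecewise constant density $\bar u$. When only a few projections $A\bar u$ can be recorded, it is commonly reconstructed by the linear program

$$\min_u\ \mathrm{TV}(u)\qquad\text{s.t.}\quad Au=A\bar u,\quad u\ge 0, \tag{1.1}$$

where $\mathrm{TV}(u)=\|\nabla u\|_1$ is the anisotropic total variation.

Deniţiu, Petra, Schnörr and Schnörr [2] studied (1.1) on a cube of $d^3$ voxels, with either three orthogonal or four diagonal projection directions. Their test volumes consist of randomly located ellipsoids with random radii along the coordinate axes. From the cosparse analysis model [10] they derived a curve along which the admissible gradient sparsity $\|\nabla\bar u\|_0$ is essentially proportional to the number of rays, hence to $d^2$. Their experiments follow this curve up to a scale factor. They left a probabilistic analysis open, and they could not explain why four directions performed about as well as three.

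A given gradient sparsity can come from a few large ellipsoids or from many small ones. We ask how the recovery threshold depends on their size. We take the ellipsoids to be voids in a solid cube, as in the inspection of a casting for porosity, and we find the exact order of the threshold as a function of the resolution and the pore size.

### 1.2. Related Work and Contribution

Total variation minimization is known to recover gradient-sparse images from random Fourier samples [1], and from measurements with a suitable restricted isometry property [11]. Up to logarithms, the number of measurements is proportional to the sparsity. For structured Fourier samples, Poon [14] and Holler and Wirth [5] exploit the splitting of anisotropic TV into partial derivatives, as we also do. These results do not cover the matrices of [2].

For tomographic matrices, phase transitions of TV minimization have been documented numerically [2, 7, 8]. Kuske and Petra [9] approximate the statistical dimension of the TV descent cone and find empirically that the resulting sampling rates carry over to tomography. For point particles in an empty volume, Petra, Schnörr and Schröder [12, 13] compare the number of nonzero measurements with the number of voxels that no zero measurement excludes. For three orthogonal projections these numbers balance at order $d^{3/2}$ particles. That approach needs a nonnegative sparse unknown, so it does not apply to gradients.

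To our knowledge, no threshold for (1.1) has been proved for the matrices of [2]. We prove the following.

- A deterministic condition guarantees unique recovery from three projections at every resolution (Theorem 2.1).
- For random pores of size at most $L$, the threshold has order $(d/L)^{5/4}$. The transition window is as wide as the threshold itself (Theorem 2.2).
- The four diagonal directions alone tolerate only a bounded number of such pores (Theorem 2.3).

We use several classical ideas: additive sets [3], Ryser's interchange [15], nullspace vectors written as products with one factor per direction [4], and the moment method for small subgraphs of random graphs [6, Ch. 3]. Everything we need from them is proved below.

### 1.3. Organization

Section 2 describes the model and states the results. Section 3 proves the deterministic recovery condition. In Section 4 we construct nullspace vectors that decrease the total variation. Section 5 derives and discusses the phase transitions, and Section 6 concludes.

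### 1.4. Basic Notation

Let $[d]=\{1,\dots,d\}$ and $V=[d]^3$. When the letters $i,j,k$ occur together, they denote the three axes in some order. A *$j$-line* is a line of voxels parallel to the unit vector $e_j$. For $v\colon V\to\mathbb R$ we put

$$\partial_i v(x)=v(x+e_i)-v(x)\quad(x_i<d),\qquad \mathrm{TV}(v)=\sum_{i=1}^3\|\partial_i v\|_1 .$$

The same notation is used for finitely supported functions on $\mathbb Z^3$. We write $\mathcal N(A)$ for the nullspace of $A$, and $t_+=\max\{t,0\}$.

## 2. Imaging Set-Up and Recovery Thresholds

### 2.1. Projection Matrices

Let $P_jv$ be the array of sums of $v$ along the $j$-lines. The three-direction matrix of [2] is $A_3=(P_1,P_2,P_3)$. It has $3d^2$ rows.

For a finite set $\mathcal D\subset\mathbb Z^2\times\{1\}$, let $A_{\mathcal D}$ collect the sums along all lattice lines with a direction in $\mathcal D$. The choice $\mathcal D=\{(\pm1,0,1),(0,\pm1,1)\}$ gives the four-direction matrix $A_4$ of [2, 13]. It has $4d(2d-1)$ rows.

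### 2.2. Porous Bodies

Fix an integer $L\ge1$. A *pore* $a$ has a centre $p^a\in\{L+2,\dots,d-L-1\}^3$ and radii $r^a_1,r^a_2,r^a_3\in(0,L]$. It occupies the set

$$E_a=\Big\{x\in\mathbb Z^3:\ \sum_i\big((x_i-p^a_i)/r^a_i\big)^2\le1\Big\},$$

whose indicator function is $\chi_a$. For a finite family of pores, let $\bar v$ be the indicator function of their union, and let $\bar u=1-\bar v$. The body is *recovered from $A$* if $\bar u$ is the unique solution of (1.1). We work with $v=1-u$, for which (1.1) reads

$$\min_v\ \mathrm{TV}(v)\qquad\text{s.t.}\quad Av=A\bar v,\quad v\le1. \tag{2.1}$$

The pore $a$ lies in the interior of its *box*

$$B_a=I^a_1\times I^a_2\times I^a_3,\qquad I^a_i=\{p^a_i-L-1,\dots,p^a_i+L+1\}.$$

**Definition 2.1.** Two different pores are *related in axis $i$*, written $a\sim_i b$, if $I^a_i\cap I^b_i\ne\emptyset$. For a set $S$ of pores, let $G_i(S)$ be the graph of this relation on $S$. The *rank* of $S$ is

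$$\operatorname{rk}(S)=\sum_{i=1}^3\big(|S|-\text{number of components of }G_i(S)\big).$$

The rank counts the independent near-coincidences among the coordinates of the centres. We will repeatedly use the following fact. *Adding a pore to $S$ raises the rank by at least the number of axes in which it is related to a member of $S$.*

### 2.3. Main Results

**Theorem 2.1.** *Suppose that*

$$\operatorname{rk}(S)<\tfrac54\,|S|\qquad\text{for every set $S$ of pores with }1\le|S|\le16. \tag{H}$$

*Then the body is recovered from $A_3$.*

Condition (H) involves only $L$ and the centres. Proposition 4.4 will show that the strict inequality cannot be relaxed.

In the *random model* there are $N$ pores, and all centres and radii are independent and uniform in their ranges. We put $M=d/L$ and consider any sequence of parameters with

$$M\to\infty,\qquad N=o(M^3). \tag{2.2}$$

The second condition says that the porosity tends to zero. The size $L$ may be fixed or may grow.

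**Theorem 2.2.** *There are absolute constants $L_0$ and $C$ with the following property. Assume (2.2), $L\ge L_0$ and $N/M^{5/4}\to\lambda\in[0,\infty]$. Then*

$$\frac{\lambda^4}{C+\lambda^4}-o(1)\ \le\ \Pr[\text{the body is not recovered from }A_3]\ \le\ C\lambda^4+o(1),$$

*where the fraction is $1$ for $\lambda=\infty$. The same holds for $(A_3,A_{\mathcal D})$ in place of $A_3$, with constants depending on $\mathcal D$.*

The upper bound holds for every $L\ge1$ and arbitrary radii. On the event that gives the lower bound, $\bar u$ is not even one of the solutions of (1.1).

**Theorem 2.3.** *Assume (2.2), $L\ge L_0(\mathcal D)$ and $N\to\infty$. Then the probability of recovery from $A_{\mathcal D}$ tends to zero. In particular, this holds for $A_4$.*

## 3. Recovery by Linear Programming

This section proves Theorem 2.1. We first treat a single pore. We then show that $\bar v$ solves (2.1) and record the conditions for equality. Uniqueness follows by removing the pores one at a time.

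### 3.1. A Single Pore

Call a finitely supported function $w$ on $\mathbb Z^3$ *centred at $p$* if, for each $i$, we have $\partial_iw(x)\ge0$ when $x_i<p_i$ and $\partial_iw(x)\le0$ when $x_i\ge p_i$. Such a function satisfies $0\le w\le w(p)$. The function $\chi_a$ is centred at $p^a$.

**Lemma 3.1.** *Let $w$ be finitely supported. Each of the following conditions implies $w=\chi_a$.*

*(a) $0\le w\le1$, and $P_jw=P_j\chi_a$ for two directions $j$.*

*(b) $w$ is centred at $p^a$, and $P_jw=P_j\chi_a$ for all three directions.*

*Proof.* Translate so that $p^a=0$.

(a) This is the additivity argument of [3]. Choose $\theta>1$ such that $F(x)=\theta-\sum_i(x_i/r_i^a)^2$ is positive on $E_a$ and negative on the rest of $\mathbb Z^3$. Each term of $F$ is constant along the lines of one of the two given directions. Hence $\sum_x(w-\chi_a)F=0$. Every summand is nonpositive, so $w=\chi_a$.

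(b) By (a), it suffices to show that $w(0)=1$. A $3$-line meets $E_a$ only if it does so in the plane $x_3=0$. Since $w\ge0$ and $P_3w=P_3\chi_a$, the function

$$g(x_1,x_2)=(w-\chi_a)(x_1,x_2,0)+(w-\chi_a)(-x_1,x_2,0)$$

vanishes outside the section of $E_a$ by this plane. Its row and column sums are zero.

On each row $x_2=\text{const}$ of the section, $g$ is a nonincreasing function of $|x_1|$ with sum zero. Therefore $\sum_{x_1}|x_1|\,g(x_1,x_2)\le0$, with equality only if $g$ vanishes on the row. These quantities add up to zero, because the column sums vanish. So $g=0$, and $w(0)=1$. ∎

### 3.2. Optimality

For the rest of Section 3 we assume (H) and take $A=A_3$. A pair $\{a,b\}$ is a *$j$-eclipse* if $a\sim_ib$ and $a\sim_kb$, that is, if the two boxes overlap when viewed in direction $j$.

**Lemma 3.2.** *The boxes are disjoint, so no pair is an eclipse in two directions. Two different eclipses have no common member, and no member of one is related to a member of the other.*

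*Proof.* A violation would give, respectively, two pores of rank $3$, three pores of rank at least $4$, or four pores of rank at least $5$. ∎

The *layer* $(i,t)$ is the plane $x_i=t$, on which we consider the derivative $\partial_i$. A pore $a$ *meets* this layer if $t,t+1\in I_i^a$. Only such pores contribute to $\partial_i\bar v$ on the layer.

A direction $j\ne i$ is *clear* for the layer if no two pores meeting the layer form a $j$-eclipse. Pores meeting the same layer are related, so by Lemma 3.2 they contain at most one eclipse. Hence *every layer has a clear direction*.

**Lemma 3.3.** *If $A_3v=A_3\bar v$, then $\mathrm{TV}(v)\ge\mathrm{TV}(\bar v)$. Suppose that equality holds, that $j$ is clear for the layer $(i,t)$, and that $\gamma$ is a $j$-line in this layer. Then the following hold.*

*(S1) $\sum_\gamma|\partial_iv|=\sum_\gamma|\partial_i\bar v|$.*

*(S2) Let $a$ meet the layer, and let $\gamma$ pass through $B_a$. Then $\partial_iv\ge0$ on $\gamma$ if $t<p_i^a$, and $\partial_iv\le0$ on $\gamma$ otherwise. If the coordinate $x_k$ of $\gamma$ is an end point of $I^a_k$, then $\partial_iv=0$ on $\gamma$.*

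*Proof.* Since $j$ is clear, $\gamma$ passes through the box of at most one pore $a$ meeting the layer. On $\gamma$, the function $\partial_i\bar v$ equals $\partial_i\chi_a$, or zero if there is no such pore. It therefore has one sign, and

$$\sum_\gamma|\partial_iv|\ \ge\ \Big|\sum_\gamma\partial_iv\Big|=\Big|\sum_\gamma\partial_i\bar v\Big|=\sum_\gamma|\partial_i\bar v|. \tag{3.1}$$

Choosing one clear direction for each layer and summing gives $\mathrm{TV}(v)\ge\mathrm{TV}(\bar v)$.

If equality holds, then (3.1) is an equality for every choice of clear directions. This is (S1). It forces $\partial_iv$ to have the sign of $\sum_\gamma\partial_i\bar v$ along $\gamma$, and to vanish if that sum is zero. This gives (S2). ∎

### 3.3. Uniqueness

Let $v$ be any solution of (2.1). By Lemma 3.3 it satisfies (S1) and (S2). The next three lemmas are stated for axis $3$ and hold for every axis by symmetry.

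**Lemma 3.4.** *If the plane $x_3=s$ misses all pores, then $v=0$ on it.*

*Proof.* On this plane $\bar v=0$, so $v$ has zero sums along all $1$-lines and $2$-lines in it. Suppose that $v$ does not vanish there. Then $\partial_1v$ is not identically zero on some $2$-line $\gamma=\{x_1=t,\ x_3=s\}$. By (S1), direction $2$ is not clear for the layer $(1,t)$. So both members of some $2$-eclipse $F$ meet this layer, and direction $3$ is clear.

The sum of $\partial_1v$ over $\gamma$ is zero, so $\partial_1v$ has opposite signs at two points of $\gamma$. By (S1), the $3$-lines through these points pass through the boxes of pores $a$ and $a'$ that meet the layer. By (S2), $a\ne a'$.

Again by (S2), $\partial_1v(t,\cdot,s)$ vanishes at the end points of $I_2^a$. It does not vanish on all of $I_2^a$. Hence $\partial_2\partial_1v(t,t',s)\ne0$ for some layer $(2,t')$ met by $a$. Thus $\partial_2v$ is not identically zero on the $1$-line $\{x_2=t',\ x_3=s\}$. By (S1), direction $1$ is not clear for $(2,t')$, so both members of some $1$-eclipse $F_a$ meet that layer. In the same way we obtain a $1$-eclipse $F_{a'}$ for $a'$.

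By Lemma 3.2, an eclipse containing $a$ would equal both $F$ and $F_a$, which is impossible. The same holds for $a'$. Now consider

$$S=F\cup F_a\cup F_{a'}\cup\{a,a'\}.$$

Each eclipse contributes at least $2$ to the rank, and so does each of $a$ and $a'$. If $F_a\ne F_{a'}$, then $|S|=8$ and $\operatorname{rk}(S)\ge10$. Otherwise $|S|=6$ and $\operatorname{rk}(S)\ge8$. Both cases contradict (H). ∎

**Lemma 3.5.** *If $a$ is related to no pore in axis $3$, then $v=\chi_a$ on $B_a$.*

*Proof.* The slab $\Sigma=\{x:\ x_3\in I_3^a\}$ meets no other box. By Lemma 3.4, $v$ vanishes on its two bounding planes. By (S1) and (S2), along every $3$-line in $\Sigma$ the function $v$ is first nondecreasing and then nonincreasing. Hence $v\ge0$ on $\Sigma$. Also $v\le1$. Lemma 3.1(a), with directions $1$ and $2$, now applies to the restriction of $v$ to $\Sigma$. ∎

Near the threshold, a typical pore is related to many others in every axis, so a second removal rule is needed. The *$3$-tube* of $a$ is $I^a_1\times I^a_2\times[d]$. We call it *free* if

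1. no member of an eclipse equals $a$ or is related to $a$ in axis $1$ or $2$, and
2. there are no pores $b,c$ with $a\sim_1b\sim_3c\sim_2a$.

Tubes in the other directions are treated symmetrically.

**Lemma 3.6.** *If the $3$-tube of $a$ is free, then $v-\chi_a$ is constant on $B_a$.*

*Proof.* By the first condition, both directions are clear for every layer $(1,t)$ or $(2,t)$ met by $a$. Put $Q=I_1^a\times I_2^a$. By (S2) for $3$-lines, $v(\cdot,\cdot,s)$ has a constant value $\psi(s)$ on the boundary of the rectangle $Q$. Define $w=v-\psi(x_3)$ on the tube and $w=0$ elsewhere. We verify the hypotheses of Lemma 3.1(b).

*Support.* Suppose that $w$ is not identically zero on a plane $x_3=s$ that misses $E_a$. Then $\partial_1v\ne0$ at a point of this plane, in a layer met by $a$. Applying (S1) to the $2$-line through this point yields a pore $b\sim_1a$ with $s\in I_3^b$. Likewise there is a pore $c\sim_2a$ with $s\in I_3^c$. The case $b=c$ violates the first condition, and the case $b\ne c$ violates the second. So $w$ is supported in the interior of $B_a$.

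*Monotonicity.* Every layer $(3,t)$ met by $a$ has a clear direction. Hence (S2) gives $\partial_3v=0$ at the corners of $Q$ in that layer. It follows that $\psi$ is constant on $I_3^a$, so $v-w$ is constant on $B_a$. By (S2), $w$ is centred at $p^a$.

*Projections.* Fix a layer $(1,t)$ met by $a$. On its $3$-lines through $B_a$ we have $\partial_1w=\partial_1v$ and $\partial_1\bar v=\partial_1\chi_a$. Therefore $P_3\partial_1w=P_3\partial_1\chi_a$ in this layer, and (S1) gives

$$\sum_{x_1=t}|\partial_1w|=\sum_{x_1=t}|\partial_1\chi_a|.$$

By (S1) for direction $2$, this number is also the sum of $|\partial_1v|$ over all $2$-lines of the layer that pass through $B_a$. The part of these lines inside $B_a$ already accounts for the whole sum. So $\partial_1v=\partial_1w$ on these lines as well, and $P_2\partial_1w=P_2\partial_1\chi_a$.

Taking partial sums in $t$ gives $P_jw=P_j\chi_a$ for $j=2,3$. Exchanging axes $1$ and $2$ gives the case $j=1$. Hence $w=\chi_a$. ∎

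**Lemma 3.7.** *Every nonempty family satisfying (H) contains a pore that has a free tube, or that is related to no pore in some axis.*

*Proof.* Suppose not, and put $\Psi(S)=5|S|-4\operatorname{rk}(S)$. We claim that every set $S$ with $\Psi(S)>0$ can be enlarged by $n\in\{1,2,3\}$ pores so that its rank grows by at least $n+1$. Such a step lowers $\Psi$ by at least $4-n\ge1$. A single pore has $\Psi=5$. After at most five steps we would reach a set with $|S|\le16$ and $\Psi(S)\le0$, contradicting (H).

To prove the claim, note that if no $G_i(S)$ had an isolated vertex, then $\operatorname{rk}(S)\ge\frac32|S|$. So we may assume that $G_3(S)$ has an isolated vertex. By supposition, this vertex is related in axis $3$ to a pore $a$, necessarily outside $S$.

If $a$ is also related to a member of $S$ in axis $1$ or $2$, we add $a$ alone and gain at least $2$. Assume that it is not. Since the $3$-tube of $a$ is not free, one of three cases occurs.

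- Some $\{a,b\}$ is an eclipse. Then $b\notin S$, and adding $a,b$ gains at least $1+2$.
- There is an eclipse $\{b,c\}$ not containing $a$, with $a\sim_1b$ or $a\sim_2b$. Then $b\notin S$. If $c\in S$, adding $a,b$ gains at least $1+2$. Otherwise adding $a,b,c$ gains at least $1+1+2$.
- We have $a\sim_1b\sim_3c\sim_2a$. Then $b,c\notin S$, and adding $a,b,c$ gains at least $1+1+2$. ∎

*Proof of Theorem 2.1.* We use induction on the number of pores, noting that (H) passes to subfamilies. Without pores, a solution $v$ is constant and has zero projections, so $v=0$.

Otherwise Lemmas 3.5–3.7 give a pore $a$ such that $v'=v-\chi_a$ is constant on $B_a$. The gradients of $v'$ and $\chi_a$ then have disjoint supports, and

$$\mathrm{TV}(v')=\mathrm{TV}(v)-\mathrm{TV}(\chi_a)=\mathrm{TV}(\bar v-\chi_a).$$

Moreover $v'\le1$ and $A_3v'=A_3(\bar v-\chi_a)$. So $v'$ solves (2.1) for the family without $a$. By induction, $v'=\bar v-\chi_a$. ∎

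## 4. Nullspace Vectors and Failure of TV-Based Reconstruction

We now construct obstructions to recovery. Almost all the variation of a flat pore lies in the derivative across it. Directions transversal to the pore give little control of that derivative. The two axis directions parallel to it can be defeated together by two eclipses.

### 4.1. Flat Pores

Let $0<\delta\le1/10$ and $L\ge2\delta^{-2}$, and put $R=L/2$ and $\tau=\delta R$. Two vectors are *close* if their three coordinates differ by at most $\delta R$, $\delta R$ and $\delta\tau$, respectively. A pore is *flat* if its vector of radii is close to $(R,R,\tau)$ and its centre lies in $[d/4,3d/4]^3$.

In this section $\mathcal D$ is fixed, and $o(\cdot)$ refers to $\delta\to0$, uniformly in $L\ge 2\delta^{-2}$ and in the pores. We work on $\mathbb Z^3$. For large $M$, all functions below are supported in the interior of $V$.

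**Definition 4.1.** Let $\chi$ be the indicator function of a union of pores. A *descent vector* for these pores is a vector $h\in\mathcal N(A)$ with $h=-1$ on $\operatorname{supp}\chi$ and $\mathrm{TV}(\chi+h)<\mathrm{TV}(\chi)$.

**Lemma 4.1.** *Suppose that some pores have a descent vector $h$ whose support meets the box of no other pore. Then $\bar v$ does not solve (2.1).*

*Proof.* The gradients of $\chi$ and $\bar v-\chi$ have disjoint supports. For small $t>0$, the vector $\bar v+th$ is feasible, and

$$\mathrm{TV}(\bar v+th)\le\mathrm{TV}(\bar v-t\chi)+t\,\mathrm{TV}(\chi+h)=\mathrm{TV}(\bar v)-t\big(\mathrm{TV}(\chi)-\mathrm{TV}(\chi+h)\big).\qquad∎$$

### 4.2. Transversal Directions

For $\nu\in\mathbb Z^2\times\{1\}$ and finitely supported $g$, define

$$K_\nu g=\frac1L\sum_{t=3L+1}^{4L}g(\cdot-t\nu),\qquad g^\sharp=\prod_{\nu\in\mathcal D\cup\{e_3\}}(\mathrm{Id}-K_\nu)\,g .$$

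**Lemma 4.2.** *The function $g^\sharp$ has zero line sums in the directions of $\mathcal D\cup\{e_3\}$, and in every direction in which $g$ has zero line sums. Moreover,*

$$\mathrm{TV}(g^\sharp-g)\le C_{\mathcal D}\big(\|\partial_1g\|_1+\|\partial_2g\|_1+\|g\|_1/L\big).$$

*If $g$ is supported in a slab $|x_3-\zeta|\le L$, then $g^\sharp=g$ on that slab.*

*Proof.* The operators $K_\nu$ are averages of translations, so they commute. Each $K_\nu$ preserves the sums in direction $\nu$. This proves the first assertion.

The difference $g^\sharp-g$ is a signed sum of nonempty products of the $K_\nu$ applied to $g$. Every translation involved raises $x_3$ by more than $3L$, which proves the last assertion.

No $K_\nu$ increases any of the norms $\|\partial_i\cdot\|_1$, so it remains to bound $\|\partial_3K_\nu g\|_1$. Telescoping gives $\|K_\nu g(\cdot+\nu)-K_\nu g\|_1\le2\|g\|_1/L$. Since $e_3=\nu-\nu_1e_1-\nu_2e_2$, we obtain

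$$\|\partial_3K_\nu g\|_1\le2\|g\|_1/L+|\nu_1|\,\|\partial_1g\|_1+|\nu_2|\,\|\partial_2g\|_1.\qquad∎$$

The norm $\|\partial_i\chi_a\|_1$ is twice the number of $i$-lines meeting $E_a$. For a flat pore we therefore have

$$\|\partial_1\chi_a\|_1+\|\partial_2\chi_a\|_1+\|\chi_a\|_1/L=O(\tau R)=o(R^2),\qquad\|\partial_3\chi_a\|_1=(2\pi+o(1))R^2. \tag{4.1}$$

**Corollary 4.3.** *For small $\delta$, every flat pore has a descent vector for $A_{\mathcal D}$ whose support is covered by $O(1)$ cubes of side $L$.*

*Proof.* Take $h=-\chi_a^\sharp$ and combine Lemma 4.2 with (4.1). ∎

### 4.3. An Obstruction Formed by Four Pores

**Definition 4.2.** An ordered quadruple of flat pores is *critical* if its centres are close to points

$$q^1=(\xi_0,\eta_1,\zeta),\quad q^2=(\xi_0,\eta_2,\zeta+\tau),\quad q^3=(\xi_1,\eta_0,\zeta),\quad q^4=(\xi_2,\eta_0,\zeta+\tau).$$

Here $\zeta$ is an integer, the integers $\xi_0,\xi_1,\xi_2$ are pairwise at least $4L$ apart, and so are the integers $\eta_0,\eta_1,\eta_2$.

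A critical quadruple consists of a $2$-eclipse and a $1$-eclipse at nearly the same height. Its rank is $5$, and all its proper subsets satisfy the inequality in (H).

**Proposition 4.4.** *For small $\delta$, every critical quadruple has a descent vector for $(A_3,A_{\mathcal D})$ whose support is covered by $O(1)$ cubes of side $L$.*

*Proof.* We replace each pore by a diffuse function with almost the same projections $P_1$ and $P_2$. Two interchanges then bring two of these functions together, where their derivatives partly cancel. Finally we repair the projections.

*Step 1: the replacement.* For $s\in\mathbb R^3$ put

$$\Phi(s)=\frac4\pi\prod_{i=1,2}\Big(1-\frac{s_i^2}{1-s_3^2}\Big)_+^{1/2}\quad\text{if }|s_3|<1,\qquad\Phi(s)=0\quad\text{otherwise}.$$

This function is bounded, even in each variable, and nonincreasing in each $|s_i|$. With $\Theta(y,z)=(1-y^2-z^2)_+^{1/2}$, direct integration gives

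$$\int\Phi\,ds_1=2\Theta(s_2,s_3),\qquad\int\Phi\,ds_2=2\Theta(s_1,s_3),\qquad\iint\Phi(s_1,s_2,0)\,ds_1\,ds_2=\pi. \tag{4.2}$$

The first two integrals are the projections of the unit ball. For $x\in\mathbb Z^3$ let

$$\varphi_q(x)=\Phi\Big(\frac{x_1-q_1}R,\frac{x_2-q_2}R,\frac{x_3-q_3}\tau\Big).$$

The first estimate in (4.1) holds for $\varphi_q$ as well. Number the pores $1,\dots,4$, put $\chi=\chi_1+\dots+\chi_4$, and define

$$f=\varphi_{(\xi_0,\eta_0,\zeta)}+\varphi_{(\xi_0,\eta_0,\zeta+\tau)}+\varphi_{(\xi_1,\eta_1,\zeta)}+\varphi_{(\xi_2,\eta_2,\zeta+\tau)}.$$

Then $f$ vanishes on the four pores, and

$$P_jf=P_j(\varphi_{q^1}+\dots+\varphi_{q^4}),\qquad j=1,2. \tag{4.3}$$

*Step 2: the gain.* By (4.1), $\mathrm{TV}(\chi)=(8\pi+o(1))R^2$. Sampling does not increase variation, so the variation of $\varphi_q$ on a $3$-line is at most $2\Phi(s_1,s_2,0)$. By (4.2), these bounds for the four terms of $f$ add up to $(8\pi+o(1))R^2$.

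The first two terms of $f$ overlap. On the compact set where $s_1,s_2\in[\frac14,\frac12]$ and $s_3\in[\frac13,\frac23]$, the function $\Phi$ is smooth and $\partial\Phi/\partial s_3\le-c_0$, for an absolute constant $c_0>0$. By evenness, the derivative of $\Phi(s_1,s_2,s_3-1)$ in $s_3$ is at least $c_0$ on the same set.

On each corresponding $3$-line, the variation of the sum of these two functions is therefore at most $4\Phi(s_1,s_2,0)-2c_0/3$. There are $(\frac1{16}+o(1))R^2$ such lines. Hence

$$\mathrm{TV}(f)\le\mathrm{TV}(\chi)-\big(c_0/24-o(1)\big)R^2. \tag{4.4}$$

*Step 3: the error in the projections.* We claim that

$$\|\partial_3P_j(\chi-f)\|_1=o(R^2),\qquad j=1,2. \tag{4.5}$$

By (4.3) and symmetry, it suffices to consider $P_1(\chi_a-\varphi_{q^a})$. The sum of a bounded unimodal function over $\mathbb Z$ differs from its integral by $O(1)$. With $y=(x_2-q_2^a)/R$ and $z=(x_3-q_3^a)/\tau$, this gives

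$$P_1\varphi_{q^a}=2R\,\Theta(y,z)+O(1),\qquad P_1\chi_a=2r_1^a\,\Theta(\alpha y+\beta,\alpha'z+\beta')+O(1).$$

Here $r_1^a/R$, $\alpha$ and $\alpha'$ are $1+O(\delta)$, while $\beta$ and $\beta'$ are $O(\delta)$. The error terms vanish outside $O(\tau R)$ points, so they contribute $o(R^2)$ to (4.5).

For $|y|<1$ we have $\Theta_z(y,z)=\Theta_z\big(0,z/\sqrt{1-y^2}\big)$, and the $L^1$ norm of this function of $z$ is $2\sqrt{1-y^2}$. Affine substitutions act continuously on $L^1(\mathbb R)$. Hence the map

$$(y,\alpha',\beta')\longmapsto\frac{\partial}{\partial z}\,\Theta(y,\alpha'z+\beta')\in L^1(\mathbb R)$$

is continuous for $\alpha'>0$, and uniformly continuous on compact sets. The difference of the two main terms thus has variation $o(R)$ in $z$, uniformly in $y$. Summing over the $O(R)$ relevant values of $x_2$ proves (4.5).

*Step 4: the repair.* For $j=1,2$, choose an interval $J_j\subset[d/4,3d/4]$ of $L$ integers that is disjoint from $I^1_j,\dots,I^4_j$. Let $\Pi_j$ spread the sum along each $j$-line evenly over the part of that line where $x_j\in J_j$. The operators $\Pi_1$ and $\Pi_2$ commute, do not increase the $\ell_1$ norm, and satisfy $P_j\Pi_j=P_j$. Put

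$$g'=(\Pi_1+\Pi_2-\Pi_1\Pi_2)(\chi-f),\qquad g=\chi-f-g'=(\mathrm{Id}-\Pi_1)(\mathrm{Id}-\Pi_2)(\chi-f).$$

Then $P_1g=P_2g=0$, and $g'$ vanishes on the four pores. For any $w$ and $i\ne j$, the operator $\Pi_j$ commutes with $\partial_i$, and

$$\|\partial_j\Pi_jw\|_1\le2\|w\|_1/L,\qquad\|\partial_i\Pi_jw\|_1=\|\partial_iP_jw\|_1\le\|\partial_iw\|_1.$$

Using (4.1) for the derivatives $\partial_1,\partial_2$ and (4.5) for $\partial_3$, we get $\mathrm{TV}(g')=o(R^2)$. The first estimate in (4.1) also holds for $g$. So Lemma 4.2 gives $\mathrm{TV}(g^\sharp-g)=o(R^2)$.

Let $h=-g^\sharp$. By Lemma 4.2, $h$ lies in the nullspaces of $A_3$ and $A_{\mathcal D}$. Since $g$ is supported in $|x_3-\zeta|\le L$, we have $h=-g=-1$ on the four pores. Finally,

$$\chi+h=f+g'-(g^\sharp-g),$$

so (4.4) gives $\mathrm{TV}(\chi+h)<\mathrm{TV}(\chi)$ for small $\delta$. The bound on the support is immediate from the construction. ∎

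## 5. Phase Transitions

We return to the random model. Fix $\delta$ as required in Section 4, and put $L_0=2\delta^{-2}$. From now on, $o(\cdot)$ refers to the limit (2.2).

### 5.1. Recovery and Failure Probabilities

**Lemma 5.1.** *For fixed $n$, the probability that some $n$ pores have rank at least $r$ is $O(N^nM^{-r})$.*

*Proof.* For such a set $S$, the graphs $G_i(S)$ contain three forests with $r$ edges in total. There are at most $N^n$ choices of $S$ and $O(1)$ choices of the forests. Given $p^b_i$, the event $a\sim_ib$ has probability at most $(4L+5)/(d-2L-2)=O(1/M)$. The three axes are independent. Removing leaves one at a time shows that all $r$ edges are present with probability $O(M^{-r})$. ∎

*Proof of Theorem 2.2.* For the upper bound we may assume $\lambda\le1$. By Lemma 5.1, condition (H) fails with probability at most a constant times

$$\sum_{n=2}^{16}N^nM^{-\lceil5n/4\rceil}=O(\lambda^4)+o(1),$$

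because the terms $n=2$ and $n=3$ are $O(M^{-1/2})$ and $O(M^{-1/4})$. Now apply Theorem 2.1. Additional measurements preserve recovery.

For the lower bound assume $\lambda>0$, and let $X$ count the critical quadruples. Four given pores form one with probability of order $M^{-5}$. Indeed, the conditions on radii, central position and separation hold with probability bounded below. In addition, five coordinates must lie in windows determined by the other seven. Each window contains between $\delta\tau=\delta^2L/2$ and $O(L)$ integers. Hence $\mathbb EX\asymp N^4M^{-5}$.

If one, two or three members of a quadruple are given, the remaining members make it critical with probability $O(M^{-5})$, $O(M^{-3})$ or $O(M^{-2})$, respectively. Sorting pairs of quadruples by the size of their intersection yields

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+O\Big(\frac1N+\frac{M^2}{N^2}+\frac{M^3}{N^3}+\frac{M^5}{N^4}\Big)\le1+C\lambda^{-4}+o(1).$$

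Fix a descent vector for each critical quadruple as in Proposition 4.4, depending only on its four pores. Let $Y\le X$ count the quadruples whose descent vector has support disjoint from all other boxes. Given the quadruple, this requirement fails with probability $O(NM^{-3})=o(1)$. So $\mathbb EY=(1-o(1))\,\mathbb EX$. By the Cauchy–Schwarz inequality,

$$\Pr[Y>0]\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge(1-o(1))\frac{(\mathbb EX)^2}{\mathbb EX^2}. \tag{5.1}$$

Lemma 4.1 completes the proof. ∎

*Proof of Theorem 2.3.* Let $X$ now count the flat pores. It is binomial with success probability bounded below, so $\mathbb EX^2/(\mathbb EX)^2\to1$. Define $Y$ as before, using Corollary 4.3, and apply (5.1) and Lemma 4.1. ∎

### 5.2. Comparison with Two-Sided Bounds

The failure above the threshold is not due to a lack of information in the data. The next statement, included for comparison, carries the exponent $3/2$ suggested by the particle analysis of [12] over to extended pores.

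**Proposition 5.2.** *Let $N\le M^\theta$ for a fixed $\theta<3/2$. With probability tending to one, $\bar v$ is the only solution of $A_3v=A_3\bar v$ with $0\le v\le1$.*

*Proof.* Call the $j$-tube of $a$ *blocked* if $a$ belongs to a $j$-eclipse, or if $a\sim_ib\sim_jc\sim_ka$ for some pores $b,c$. An unblocked tube meets no other box.

Let $v$ be a solution. If $v(x)>0$, then all three axis-parallel lines through $x$ meet pores. If $x$ lies in the $j$-tube of $a$ but outside $B_a$, the pores on its $k$-line and its $i$-line block that tube. So $v$ vanishes outside $B_a$ on every unblocked tube of $a$. If $a$ has two unblocked tubes, Lemma 3.1(a) gives $v=\chi_a$ on $B_a$, and we can remove $a$. Thus $v=\bar v$, unless some nonempty subfamily has two blocked tubes at every pore.

Consider such a subfamily, and fix $\theta'$ with $\max\{1,\theta\}<\theta'<3/2$. A subset $S$ with $\operatorname{rk}(S)<\theta'|S|$ has a member $a$ that is isolated in some $G_i(S)$. Some tube of $a$ with direction $j\ne i$ is blocked. This gives a pore $b\notin S$ with $b\sim_ia$, and either $b\sim_ka$ or $b\sim_jc\sim_ka$. Adding $b$, and $c$ if it is needed and new, adds $n\le2$ pores and raises the rank by at least $n+1$.

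Each such step lowers $\theta'|S|-\operatorname{rk}(S)$ by at least $3-2\theta'$. Starting from one pore, we reach a set of bounded size with $\operatorname{rk}(S)\ge\theta'|S|$. By Lemma 5.1, such a set exists with probability $o(1)$. ∎

### 5.3. Discussion

- **The scale factor.** In the random model, $\|\nabla\bar u\|_0$ has order $NL^2$. The critical gradient sparsity is thus of order $d^{5/4}L^{3/4}=d^2(L/d)^{3/4}$. For porous bodies, the factor relating the true transition to the curve of [2] has order $(L/d)^{3/4}$. It tends to zero with the relative pore size.

- **The transition is coarse.** For every sufficiently small fixed $\lambda>0$, the recovery probability stays away from both $0$ and $1$.

- **Three versus four directions.** The matrix $A_4$ has almost $8/3$ times as many rows as $A_3$, but none of its directions is parallel to the plane $x_3=0$. This is what drives Theorem 2.3. It offers a mechanism for the observation in [2] that four directions brought little gain on axis-parallel ellipsoids. Our constants are not optimized, and we make no quantitative claim about the sizes $d=31$ and $d=41$ tested there.

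- **Several materials.** The inequality in Lemma 3.3 holds, with the same proof, for arbitrary contrasts of the ellipsoids. The proof of Lemma 4.1 works whenever the contrasts have one sign and the surrounding material has positive density. For such bodies, $M^{5/4}$ is again the threshold for $\bar u$ to be a minimizer, with or without the constraint $u\ge0$. Uniqueness is proved only for voids, because Lemma 3.5 uses that constraint.

## 6. Conclusion

Total variation minimization recovers a solid cube with random ellipsoidal pores from three orthogonal projections up to order $(d/L)^{5/4}$ pores, and no further. The exponent comes from four pores tied together by five coincidences of coordinates. The same ratio $5/4$ gives a deterministic recovery condition that is valid at every resolution.

Two cases remain open. For spherical pores, Theorem 2.1 still gives recovery when $N=o\big((d/L)^{5/4}\big)$, but our obstruction needs flat pores, and the threshold may be higher. For solid ellipsoids in an empty volume, the constraint $u\ge0$ excludes the descent vectors of Section 4, and the threshold for unique recovery is not known.
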